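# On Short Proofs for Multi-Armed Bandit with Impatient Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the bandit model of Shao & Fang (2024), in which an arm that goes unpulled for too long is lost for good. We give short elementary proofs of their two central results, each in a stronger form. The first result is that UCB can suffer nearly linear regret. We replace its Brownian boundary-crossing analysis by three independent events and one inequality for the index, and we extend it from patience $O((\ln T)^\theta)$, $\theta<1$, to patience $o(\ln T)$. The second result is the regret bound for the FC-SE algorithm. We prove it without tracking elimination times and remove a factor $K-1$ from its exploration term.

## 1. Introduction

A Multi-Armed Bandit (MAB) algorithm samples several unknown reward sources and gradually concentrates on the best one. The classical analysis of the Upper Confidence Bound (UCB) algorithm (Auer et al., 2002) takes for granted that an arm set aside can be picked up again. This can fail when the arms are people or firms.

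**Example 1 (Freelance Work).** An agency sends each job to one of several translators. A translator who hears nothing for a month signs with a competitor. A lucky streak by a mediocre translator can therefore cost the agency its best one.

Shao & Fang (2024) model this by giving each arm $k$ a patience $m_k$: the arm departs after $m_k$ consecutive rounds without a pull. We mark their statements with the prefix SF. Their paper asks what impatience does to existing algorithms and how to cope with it. The principal answers are Theorem SF-3.5, a nearly linear regret lower bound for UCB, and Theorem SF-4.2, a regret upper bound for their Feasible Cycle-based Successive Elimination (FC-SE) algorithm. Either can be regarded as the main theorem, so we treat both. We ask two questions: *1) What is the simplest event on which UCB loses the optimal arm? 2) How little must we know about a run of FC-SE to bound its regret?*

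### 1.1. Our Contributions

- We show that UCB has regret at least $\frac18 q^{m_{k^*}}\Delta_{\min}T$ for an explicit constant $q>0$, whenever some sub-optimal arm never leaves (Theorem 3.1). This implies Theorem SF-3.5 and covers a wider range of patience. For bounded patience it gives linear regret.

- We bound the regret of FC-SE for every admissible segment length (Theorem 4.2). This implies Theorem SF-4.2, including its explicit constants (Corollary 4.3).

- The proofs are complete and use no lemma of Shao & Fang. The only result we quote in them is the sub-Gaussian tail bound (1).

We do not revisit their minimax lower bound or their extension to entering arms.

### 1.2. Related Work

We know of no proofs of these two theorems other than the original ones, and we keep one idea from each. For UCB, we follow Shao & Fang in prescribing independent events for the rewards of two arms, although our events are different. For FC-SE, we keep their observation that the best active mean falls only slightly at each checkpoint.

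The mechanism behind our lower bound appears in Boone (2023). He shows, for two-armed Bernoulli bandits without departures, that UCB eventually keeps pulling a sub-optimal arm while that arm pays the maximal reward. His Lemma 7 concerns streaks of fixed length as time tends to infinity. We need a finite-horizon statement for streaks that grow with $T$, and we prove it directly.

The two properties of elimination that we use are standard (Even-Dar et al., 2006). We treat each segment of FC-SE as a period of uniform exploration, as is common for streaming bandits (Maiti et al., 2021; Wang, 2023). Other models of departing arms include mortal bandits (Chakrabarti et al., 2008) and bandits with exposure constraints (Ben-Porat & Torkan, 2023). Appendix A compares our proofs with the original ones.

## 2. Preliminaries

There are $K$ arms and $T\ge2$ rounds, and we write $L=\ln T$. The $j$-th pull of arm $k$ returns $X_{k,j}$. For each $k$, the variables $X_{k,1},X_{k,2},\dots$ are i.i.d. with mean $\mu_k$, and $X_{k,j}-\mu_k$ is 1-sub-Gaussian. They are defined whether or not they are observed. Let $\hat\mu_{k,j}$ be the average of the first $j$ of them. For all $x\ge0$ we have (Lattimore & Szepesvári, 2020, Corollary 5.5)

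$$\Pr\big(|\hat\mu_{k,j}-\mu_k|\ge x\big)\le 2e^{-jx^2/2}.\tag{1}$$

The optimal arm $k^*$ is unique and has mean $\mu^*$. The gaps $\Delta_k=\mu^*-\mu_k$ are at most a fixed constant $\bar\Delta\ge1$. Their minimum and maximum over $k\ne k^*$ are $\Delta_{\min}$ and $\Delta_{\max}$.

All arms are available in round 1. Arm $k$ leaves permanently once $m_k$ consecutive rounds have passed without a pull of $k$. In round $t$ the algorithm pulls an available arm $a_t$, and $T_k(t)$ counts the pulls of $k$ in rounds $1,\dots,t$. The regret

$$R_T=\mathbb E\Big[\sum_{t=1}^T\Delta_{a_t}\Big]$$

is measured against $k^*$ even after $k^*$ has left.

## 3. Analysis of UCB Algorithm

With confidence parameter $\delta=1/T^2$, the index of arm $k$ after $j$ pulls is

$$U_k(j)=\hat\mu_{k,j}+2\sqrt{L/j},\qquad U_k(0)=+\infty .$$

UCB pulls an available arm of largest current index, with ties broken arbitrarily.

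**Theorem 3.1.** *Let the rewards be independent Gaussian variables with variance 1, and let some arm $\beta\neq k^*$ have $m_\beta\ge T$. Put $h=\bar\Delta+1$ and $q=\Pr(\mathcal N(0,1)\ge5h)$. If $\ln T\ge h^2$, then UCB with $\delta=1/T^2$ satisfies*

$$R_T\ \ge\ \tfrac18\,q^{\,m_{k^*}}\,\Delta_{\min}T .$$

*In particular, if $m_{k^*}=o(\ln T)$, then for every $\gamma\in(0,1)$ we have $R_T\ge\Delta_{\min}T^{1-\gamma}$ for all sufficiently large $T$.*

*Proof Sketch of Theorem 3.1.* A reward at least as large as an arm's index raises that index, so UCB pulls the arm again. After about $L/h^2$ pulls, the index of $\beta$ typically lies between $h$ and $5h$. It is high enough that $\beta$ must be pulled again before $k^*$ collects many pulls. It is also low enough that each new reward exceeds it with probability at least $q$. A streak of $m_{k^*}$ such rewards drives $k^*$ out. □

Appendix B gives the full proof. Theorem SF-3.5 makes the same assumptions on the rewards and on $\beta$, and requires $m_{k^*}=O((\ln T)^\theta)$ for some $\theta\in(0,1)$. It concludes that

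$$R_T=\Omega\big(\Delta_{\min}T^{1-\gamma}(\mathcal C(T)\ln T)^{-1}\big)$$

for every $\gamma\in(0,1)$, with $\mathcal C(T)$ polylogarithmic. Theorem 3.1 gives this without the logarithmic factors.

*Remark 3.2.* The condition $o(\ln T)$ cannot be relaxed to $O(\ln T)$. By Theorem SF-D.1, UCB has logarithmic regret on a fixed instance once $m_{k^*}>\sum_{k\ne k^*}\lceil16L/\Delta_k^2\rceil$.

## 4. Analysis of FC-SE Algorithm

### 4.1. FC-SE Algorithm

Label the arms so that $m_1\le\dots\le m_K$, and fix $2\le N\le K$. The algorithm is given a *feasible cycle* for $[N]$. This is a word of length $n$ over $[N]$, containing arm $k$ exactly $n_k\ge1$ times, whose endless repetition lets no arm of $[N]$ leave. The other arms wait in batches of size at most $N-1$:

$$B_p=\Big\{N<k\le K:\Big\lceil\frac{k-N}{N-1}\Big\rceil=p\Big\},\qquad 1\le p\le P:=\Big\lceil\frac{K-N}{N-1}\Big\rceil .$$

We call the positions of the word *slots*. The slots carrying the same letter form a *seat*. Each active arm holds one of the $N$ seats and frees it when removed. An initial arm uses every slot of its own seat. An arm admitted later uses only the first slot of its seat, so we set $n_k=1$ for $k>N$.

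> **Algorithm 1** FC-SE (Shao & Fang, 2024), with integer segment length $c$
>
> Start with the active set $S=[N]$ and $p=1$. Repeat the following until $T$ rounds have been played.
>
> 1. **Pass.** Visit the slots in order and pull the arm using each one. Unused slots take no time. Let $t$ be the last round of the pass.
> 2. **Elimination.** Put $w_k=2\sqrt{L/T_k(t)}$. Keep exactly those $k\in S$ for which $\hat\mu_{j,T_j(t)}-w_j\le\hat\mu_{k,T_k(t)}+w_k$ for all $j\in S$.
> 3. **Checkpoint.** If $p\le P$ and $t+\sum_{k\in S}n_k\ge cp-n$, execute checkpoint $p$: drop uniformly random arms from $S$ until $|S|+|B_p|\le N$, add the arms of $B_p$ to $S$ in free seats, and increase $p$ by one.

In the original pseudocode, $t$ denotes the following round, so the inequality in step 3 is strict there. The choice of free seats plays no role below.

### 4.2. Regret Upper Bound

We call $c$ *admissible* if $c>3n$ and $m_k\ge cp$ for all $p\le P$ and $k\in B_p$. For the analysis, we add a checkpoint $P+1$ with $B_{P+1}=\emptyset$. It drops and admits nothing, so the run is unchanged. Let $t_p$ be the round after which checkpoint $p$ is executed, and put $t_0=0$. To define all these times, we let the loop continue beyond round $T$.

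**Lemma 4.1.** *Let $c$ be admissible. Whatever the rewards are, no arm leaves while it is waiting or active, and*

$$t_p<cp-n,\qquad t_p-t_{p-1}\ge c-2n\qquad(1\le p\le P+1).$$

**Theorem 4.2.** *For every admissible $c$, FC-SE satisfies*

$$R_T\le(P+1)\left(\Delta_{\max}\,c+8T\sqrt{\frac{n\ln T}{c-2n}}\right)+2K\Delta_{\max}.$$

The segment length chosen by Shao & Fang gives their theorem as a special case.

**Corollary 4.3 (Theorem SF-4.2).** *Let $N<K$ and $c=\min\{c',c''\}$, where*

$$c'=\Big\lfloor\min_{k>N}\frac{m_k}{\lceil (k-N)/(N-1)\rceil}\Big\rfloor,\qquad c''=3n+\Big\lceil\Big(\frac{4T\sqrt{n\ln T}}{(K-1)\bar\Delta}\Big)^{2/3}\Big\rceil .$$

*If $c'>3n$, then*

$$R_T\le(K-1)\bar\Delta\,c\,(P+1)+8T(P+1)\sqrt{\frac{n\ln T}{c-3n}}+2K\Delta_{\max}.$$

*If $c'>c''$, then $R_T=O\big(K^{4/3}T^{2/3}(n\ln T)^{1/3}\big)$.*

These statements are proved in Appendix C, which also covers the gap-dependent bound for $N=K$.

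## References

Auer, P., Cesa-Bianchi, N., and Fischer, P. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

Ben-Porat, O. and Torkan, R. Learning with exposure constraints in recommendation systems. arXiv:2302.01377, 2023.

Boone, V. The sliding regret in stochastic bandits: Discriminating index and randomized policies. arXiv:2311.18437, 2023.

Chakrabarti, D., Kumar, R., Radlinski, F., and Upfal, E. Mortal multi-armed bandits. *Advances in Neural Information Processing Systems*, 21, 2008.

Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Maiti, A., Patil, V., and Khan, A. Multi-armed bandits with bounded arm-memory: Near-optimal guarantees for best-arm identification and regret minimization. *Advances in Neural Information Processing Systems*, 34:19553–19565, 2021.

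Scheike, T. H. A boundary-crossing result for Brownian motion. *Journal of Applied Probability*, 29(2):448–453, 1992.

Shao, Y. and Fang, Z. On multi-armed bandit with impatient arms. In *Proceedings of the 41st International Conference on Machine Learning*, PMLR 235:44429–44473, 2024.

Wang, C. Tight regret bounds for single-pass streaming multi-armed bandits. In *Proceedings of the 40th International Conference on Machine Learning*, PMLR 202:35525–35547, 2023.

## A. Details of Related Work

### A.1. The Lower Bound for UCB

The original proof makes the index of $k^*$ fall abruptly after $o(\ln T)$ pulls. It then requires the index of $\beta$ to enter the window opened by this fall and to stay above its lower end. Estimating these events takes boundary-crossing formulas for Brownian motion and the Brownian bridge (Scheike, 1992), two-sided Gaussian tail estimates, and an asymptotic analysis with four tuned parameters.

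We instead wait until $\beta$ has $\Theta(\ln T)$ pulls, when its index is within a constant of its mean, and then make that index rise. The other indices are frozen during the streak, so we do not need to locate them, and no window is required.

### A.2. The Upper Bound for FC-SE

The original proof bounds the elimination time of each arm, with three cases depending on the order of admission. It then recursively constructs sets of possibly active arms, sets of surely eliminated arms, and lower bounds on the best mean.

We look only at the last elimination test of each segment. Every arm in that test has been sampled throughout the segment, so the order of admission is irrelevant. We also sum regret over rounds rather than arms, which saves the factor $K-1$.

## B. Proofs for UCB Algorithm

*Proof of Theorem 3.1.* Adding a constant to all rewards affects neither the index comparisons nor the gaps. We may therefore assume $\mu_\beta=0$, so that $\mu^*\le h-1$. Put

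$$m=m_{k^*},\qquad u=\lfloor L/h^2\rfloor,\qquad v=\lceil4L\rceil .$$

Since $L\ge h^2\ge4$, we have $L/(2h^2)\le u\le L/4$ and $v\le T/2$.

**Three events.** Define

$$\begin{aligned}
\mathcal E_1&=\big\{|\hat\mu_{\beta,j}|\le\sqrt{L/j}\ \text{ for all }1\le j\le u\big\},\\
\mathcal E_2&=\big\{X_{\beta,u+i}\ge5h\ \text{ for all }1\le i\le m\big\},\\
\mathcal E_3&=\big\{\hat\mu_{k^*,v}<\mu^*\big\}.
\end{aligned}$$

These events involve disjoint sets of rewards, so they are independent. By (1), $\mathcal E_1$ fails with probability at most $2ue^{-L/2}\le\frac L2e^{-L/2}\le1/e$. Also $\Pr(\mathcal E_2)=q^m$ and $\Pr(\mathcal E_3)=1/2$. All three therefore hold with probability at least $q^m/4$. Assume from now on that they do.

**Two index comparisons.** By $\mathcal E_1$, we have $U_\beta(j)\ge\sqrt{L/j}\ge h$ for $1\le j\le u$. By $\mathcal E_3$, we have $U_{k^*}(v)<\mu^*+1\le h$. Hence

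$$U_\beta(j)>U_{k^*}(v)\qquad(0\le j\le u).\tag{2}$$

The event $\mathcal E_1$ also gives $U_\beta(u)\le3\sqrt{L/u}\le3\sqrt2\,h<5h$. Since $jU_\beta(j)=X_{\beta,1}+\dots+X_{\beta,j}+2\sqrt{jL}$, the event $\mathcal E_2$ yields, for $1\le i\le m$,

$$(u+i)\,U_\beta(u+i)\ \ge\ u\,U_\beta(u)+5hi\ >\ (u+i)\,U_\beta(u).$$

That is,

$$U_\beta(u+i)>U_\beta(u)\qquad(1\le i\le m).\tag{3}$$

**The optimal arm is pulled at most $v$ times.** Suppose that $k^*$ receives its $(v+1)$-st pull in some round $t\le T$. Arm $\beta$ is available in every round because $m_\beta\ge T$. By (2), it must have received its $(u+1)$-st pull in some round $s<t$.

In round $s$, no available arm had an index above $U_\beta(u)$. The index of an arm changes only when that arm is pulled. By (3), UCB therefore also pulls $\beta$ in each of the rounds $s+1,\dots,s+m$ that lie within the horizon. So $t>s+m$, and $k^*$ was ignored for $m$ consecutive rounds before round $t$. It has thus already left, a contradiction.

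With probability at least $q^m/4$, there are consequently at least $T-v\ge T/2$ sub-optimal pulls. This gives $R_T\ge\frac18q^m\Delta_{\min}T$. Finally, $q$ depends only on $\bar\Delta$, so $m=o(\ln T)$ implies $q^m=T^{-o(1)}$. □

## C. Proofs for FC-SE Algorithm

*Proof of Lemma 4.1.* Elimination keeps an arm of largest empirical mean. A checkpoint keeps at least one previously active arm, because $|B_p|\le N-1$. Thus $S$ is never empty, each pass lasts between 1 and $n$ rounds, and every checkpoint is reached.

We prove the two inequalities by induction on $p$, using only $t_{p-1}\le c(p-1)$. The condition in step 3 gives $t_p\ge cp-2n$, so $t_p-t_{p-1}\ge c-2n>n$. Hence at least two passes lie between $t_{p-1}$ and $t_p$. The condition failed after the second-to-last of them. At that moment $t+\sum_{k\in S}n_k$ was the final round of the next pass, namely $t_p$. Therefore $t_p<cp-n$.

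An active arm $k\le N$ keeps all its slots, and each slot takes at most one round. It thus waits no longer than it does in the feasible cycle. An arm $k\in B_p$ is first pulled by round $t_p+n<cp\le m_k$. While active, it is then pulled at least once every $n\le m_k$ rounds. So no waiting or active arm leaves. □

*Proof of Theorem 4.2.* If $T\le c(P+1)$, the bound follows from $R_T\le\Delta_{\max}T$. Otherwise $t_{P+1}<T$ by Lemma 4.1. Let

$$G=\big\{|\hat\mu_{k,j}-\mu_k|\le2\sqrt{L/j}\ \text{ for all }k\in[K],\ j\in[T]\big\}.$$

By (1), $G$ fails with probability at most $2KTe^{-2L}=2K/T$. Its failure contributes at most $2K\Delta_{\max}$ to $R_T$. On $G$, the rule in step 2 has two consequences for every test up to round $T$:

- (i) An arm of largest true mean in $S$ survives.
- (ii) If $j$ takes part in the test and $k$ survives it, then $\mu_j-\mu_k\le2w_j+2w_k$.

Assume $G$, and put $\varepsilon=8\sqrt{nL/(c-2n)}$. Let $M_p$ be the largest mean in $S$ just after checkpoint $p$, and let $M_0$ be the largest mean in $[N]$.

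Fix $1\le p\le P+1$ and consider the elimination test after round $t_p$. No arm has been admitted or randomly dropped since round $t_{p-1}+1$ began. By (i), an arm of mean $M_{p-1}$ takes part in the test. Moreover, every arm in the test was pulled in every pass since round $t_{p-1}$. There are at least $(c-2n)/n$ such passes by Lemma 4.1, so all these arms have $w_k\le\varepsilon/4$. By (ii),

$$\mu_k\ge M_{p-1}-\varepsilon\quad\text{for every arm $k$ that survives the test after round }t_p.\tag{4}$$

Checkpoint $p$ keeps at least one of these survivors, so $M_p\ge M_{p-1}-\varepsilon$. The optimal arm belongs to $[N]$ or to some batch, so $M_p=\mu^*$ for some $0\le p\le P$. Hence $M_P\ge\mu^*-P\varepsilon$.

Now (4) with $p=P+1$ shows that every arm pulled after round $t_{P+1}$ has gap at most $(P+1)\varepsilon$. The first $t_{P+1}<c(P+1)$ rounds cost at most $\Delta_{\max}$ each. On $G$ we therefore have

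$$\sum_{t=1}^T\Delta_{a_t}\le(P+1)(\Delta_{\max}c+T\varepsilon),$$

which proves the theorem. □

*Proof of Corollary 4.3.* Both $c'$ and $c''$ exceed $3n$, and $c\le c'$ gives $m_k\ge cp$ for $k\in B_p$. So $c$ is admissible, and the first bound follows from Theorem 4.2 term by term.

Now let $c=c''$ and $A=T^{2/3}(nL)^{1/3}$. If $n>T$, then $R_T\le\bar\Delta T=O(A)$. If $n\le T$, then $n=O(A)$, and the definition of $c''$ gives

$$c=O(A),\qquad T\sqrt{nL/(c-3n)}=O(K^{1/3}A).$$

Since $P+1\le K$, the first bound is $O(K^{4/3}A)$. □

*Remark C.1 (The case $N=K$).* For completeness, we recall the standard argument for Theorem SF-4.1, which is also the one Shao & Fang use. Nothing is admitted or dropped, and skipping slots only shortens waiting times, so no active arm leaves. On $G$, arm $k^*$ stays active by (i). If $k\ne k^*$ survives the test after pass $r$, then (ii) gives

$$\Delta_k\le4\sqrt{\frac L{rn_k}}+4\sqrt{\frac L{rn_{k^*}}},\qquad\text{and hence}\qquad rn_k\le\frac{32L}{\Delta_k^2}\Big(1+\frac{n_k}{n_{k^*}}\Big).$$

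Take the last such $r$ within the horizon, or $r=0$ if there is none. Arm $k$ is pulled at most $(r+1)n_k$ times. Adding the contribution of the failure of $G$, we obtain

$$R_T\le\sum_{k\ne k^*}\Big[\Delta_kn_k+\frac{32\ln T}{\Delta_k}\Big(1+\frac{n_k}{n_{k^*}}\Big)\Big]+2K\Delta_{\max}.$$
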